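# Weighted Path-Following Algorithms for Cone-Preserving Linear Maps over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study weighted centers of the system $s=Mx+q$ over a symmetric cone of rank $r$, where $q$ lies in the cone and the linear map $M$ sends the cone into itself. Neither monotonicity nor complete positivity is assumed. Suppose that a weighted center exists at Thompson distance $R$ from an arbitrary interior starting point. For every such $M$, a method with full power-series steps reaches relative residual $\epsilon$ in $O(1+R+\log(1/\epsilon))$ iterations, with an absolute constant. For self-adjoint $M$, a second method solves only $O(r^6\log^3(2r(2+R)/\epsilon))$ linear systems. For self-adjoint rational data that admit arbitrarily accurate approximate centers, this gives polynomial complexity in a real-number model, uniformly in the eigenvalues of the target.

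**Keywords** Symmetric cone · Weighted center · Target-following · Positive map · Polynomial complexity

**Mathematics Subject Classification** 90C51 · 90C33 · 15B48

## 1 Introduction

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$ and dimension $n$, with cone of squares $\mathcal K$ and $\Omega=\operatorname{int}\mathcal K$. Given a linear map $M$ and a vector $q$ such that

$$M\mathcal K\subseteq\mathcal K,\qquad q\in\mathcal K, \tag{1.1}$$

we seek a *weighted center*: a pair $x,s\in\Omega$ with $s=Mx+q$ whose Nesterov-Todd (NT) scaled point meets a target $\bar v\in\Omega$. The target is transported by the scaling, as defined in Sect. 3. On the orthant the condition is $x_is_i=\bar v_i^2$. Assumption (1.1) holds throughout.

Target-following methods [10, 20] allow an interior-point algorithm to start away from the central path. Kheirfam [21] proposed such a method for symmetric cones, with an iteration bound containing the factor $\sqrt r\,\lambda_{\max}(\bar v)/\lambda_{\min}(\bar v)$. Chua [6, 7] developed weighted centers and target-following for semidefinite optimization, and Potra [27] treated weighted complementarity as a problem in its own right. Existence results go well beyond monotone maps [4]. Complexity results usually require monotonicity or the $P_*(\kappa)$ property, and both can fail under (1.1).

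The class (1.1) contains the problem of scaling a positive map to prescribed marginals. On the orthant this is matrix scaling, which can be solved with logarithmic dependence on the accuracy for all marginals [8, 22]. Less is known for other cones.

- Gurvits [17] treated positive maps on matrices with uniform marginals, and Franks [14] treated completely positive maps with arbitrary marginals. Their bounds are polynomial in $1/\epsilon$.
- Aubrun and Müller-Hermes [2] proved a scaling theorem for symmetric cones with uniform marginals.
- The second-order methods of [1, 3, 19] cover completely positive maps and depend polynomially on $\log(1/\epsilon)$. Their bounds grow at least linearly with the distance $R$ to a solution.

For general geodesically convex functions, a nearly linear dependence on $R$ is unavoidable for deterministic first-order methods [9].

This paper asks how much the rank, the weights and a poor starting point must cost. We prove three results.

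1. If a center exists at distance $R$, then $O(1+R+\log(1/\epsilon))$ full steps suffice, each using one factorization (Theorem 5.1). The map $M$ need not be self-adjoint. The rank and the weights enter only through $R$.
2. If in addition $M$ is self-adjoint, the number of linear systems is polynomial in $r$, $\log(2+R)$ and $\log(1/\epsilon)$ (Theorem 5.2).
3. For self-adjoint rational data with arbitrarily accurate approximate centers, the second bound is polynomial uniformly in the weights. For rational weights one can also decide whether such approximate centers exist (Corollary 5.1). These statements count real-number operations, not bit operations.

To our knowledge, no bound polylogarithmic in $R$ has been published for general positive maps between nonpolyhedral symmetric cones.

The first result holds because the weighted path is holomorphic in a half-plane and has its real part in $\mathcal K$. The second rests on an integrality property: when the weights lie on a grid, the gap can decrease slowly only while it is close to that grid. The path therefore consists of a few nearly geodesic pieces.

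Several tools are borrowed. The Earle-Hamilton theorem was applied to the unweighted matrix equation in [18]. Power-series steps appear in [23] and geodesic steps in [26]. Our target updates adapt capacity scaling [12] and the perturbation of transportation problems [25]. Steps of growing length on straight parts of a path were analyzed in [24]. The third-derivative estimate is of the type used in [1, 8], and the rounding in Lemma 5.3 is the threshold argument familiar from Cheeger inequalities.

Section 2 collects background. Section 3 defines the path and the directions, and Sect. 4 states the algorithms. They are analyzed in Sect. 5. Examples and conclusions are in Sects. 6 and 7.

## 2 Euclidean Jordan Algebras

We follow [13]. The identity is $\mathbf e$, the inner product is $\langle x,y\rangle=\operatorname{Tr}(x\circ y)$ with norm $\|\cdot\|_F$, and $\preceq$ is the order of $\mathcal K$. We write $x\sim y$ if $x$ and $y$ have the same eigenvalues. For $y,z\in\Omega$ put

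$$\|h\|_z=\min\{t:-tz\preceq h\preceq tz\},\qquad \|h\|=\|h\|_{\mathbf e},\qquad d(y,z)=\log\max\{\|y\|_z,\|z\|_y\}.$$

Here $d$ is the Thompson metric. If either $d(y,z)$ or $\|y-z\|_z$ is at most $1/2$, then the other is at most twice as large.

A *scaling* is a map $g=P(y)$ with $y\in\Omega$, where $P$ is the quadratic representation. It is a self-adjoint automorphism of $\mathcal K$, and $(gz)^{-1}=g^{-1}z^{-1}$. We also use the Riemannian metric $\|P(x^{-1/2})h\|_F$ on $\Omega$. Its geodesics are $\sigma\mapsto P(x^{1/2})\exp(\sigma h)$, and its distance lies between $d$ and $\sqrt r\,d$. Scalings preserve both metrics.

For an idempotent $u$, the map $P(u)$ preserves $\mathcal K$ and is the orthogonal projection onto a subalgebra $\mathcal J_u$ with unit $u$. Let $\det_u(z)$ be the determinant of $P(u)z$ in $\mathcal J_u$.

**Lemma 2.1** *For a scaling $g$ and an idempotent $u$ there is an idempotent $u^g$ of the same rank with $g\mathcal J_u=\mathcal J_{u^g}$. The map $u\mapsto u^g$ preserves order, and $\det_u(gz)$ is a constant multiple of $\det_{u^g}(z)$.*

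*Proof* The faces of $\mathcal K$ are the sets $\mathcal K\cap\mathcal J_u$, and $g$ permutes them while preserving inclusion. This defines $u^g$. Let $g_u:\mathcal J_u\to\mathcal J_{u^g}$ be the restriction of $g$. Then $P(u)g=g_u^*P(u^g)$, and $g_u^*$ is an order isomorphism by self-duality.

After composition with a scaling, which multiplies determinants by a constant, $g_u^*$ preserves the unit. It then preserves idempotents, since these are the extreme points of the order interval from zero to the unit. Hence it preserves Jordan frames, rank and determinant. ∎

**Lemma 2.2** *If $z=a+ib$ with $a\in\Omega$ and $b\in\mathcal J$, then $z$ is invertible, $0\prec\operatorname{Re}z^{-1}\preceq a^{-1}$, and $\pm\operatorname{Im}z^{-1}\preceq a^{-1}$.*

*Proof* Write $P(a^{-1/2})b=\sum_j\lambda_jc_j$. Then $z^{-1}=P(a^{-1/2})\sum_j(1+i\lambda_j)^{-1}c_j$. ∎

We need five classical facts.

- **(F1)** (Earle-Hamilton [11]) A holomorphic map of a bounded domain in $\mathbb C^n$ into a compact subset of that domain has a unique fixed point, to which its iterates converge.
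- **(F2)** (Carathéodory) If $\sum_i\pi_i\zeta^i$ is holomorphic with nonnegative real part for $|\zeta|<1$, then $|\pi_i|\le2\operatorname{Re}\pi_0$ for $i\ge1$.
- **(F3)** (Herglotz) Let $\pi$ be holomorphic with nonnegative real part for $\operatorname{Re}t>0$, real for $t>0$, and bounded as $t\to+\infty$. Then $\pi(t)=\int_{[0,\infty)}t(t^2+\lambda^2)^{-1}d\nu(\lambda)$ for a positive measure $\nu$.
- **(F4)** (Gårding [15]) For $y_i\in\mathcal K$, the polynomial $\det(\sum_it_iy_i)$ has nonnegative coefficients.
- **(F5)** Suppose $\|H'(s^*)^{-1}\|\le A$ and $H'$ is $\Lambda$-Lipschitz on the ball of radius $1/(2A\Lambda)$ about $s^*$. A Newton step for $H(s)=H(s^*)$ from this ball satisfies $\|s^+-s^*\|\le A\Lambda\|s-s^*\|^2$.

## 3 The Weighted Path and the Search Directions

Write $w=\bar v^2=\sum_i\omega_i\bar c_i$ with $\omega_1\ge\dots\ge\omega_r>\omega_{r+1}=0$. Put $u_k=\bar c_1+\dots+\bar c_k$ and $\beta_k=\omega_k-\omega_{k+1}$, so that $w=\sum_k\beta_ku_k$. Define

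$$\psi_w(z)=\sum_k\beta_k\log\det\nolimits_{u_k}(z),\qquad \Psi_w(z)=\nabla\psi_w(z)=\sum_k\beta_k\,(P(u_k)z)^{-1},$$

with inverses taken in $\mathcal J_{u_k}$. We omit the subscript $w$ when it is clear.

Equivalently, $\psi_w=\int_0^\infty\log\det_{u(\lambda)}\,d\lambda$, where $u(\lambda)$ is the spectral idempotent of $w$ for the eigenvalues above $\lambda$. Thus $\psi_w$ depends only on $w$. On a product of algebras we may form the $u_k$ and $\beta_k$ in each factor separately, and we do so.

For a scaling $g$ let $w^g=\sum_k\beta_ku_k^g$. Then $w^g\sim w$. We write $w^{[x]}$ for $w^g$ with $g=P(x^{-1/2})$.

**Lemma 3.1**

1. *$\Psi$ reverses order and is homogeneous of degree $-1$, so it is nonexpansive for $d$. The map $-\Psi'(s)$ preserves $\mathcal K$, and $0\preceq\Psi''(s)[h,h]\preceq2\|h\|_s^2\Psi(s)$.*
2. *$\psi_w(gz)=\psi_{w^g}(z)+\mathrm{const}$ and $\Psi_w(gz)=g^{-1}\Psi_{w^g}(z)$. In particular, $w^g=g\Psi_w(g\mathbf e)$.*
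3. *$\Psi$ is a bijection of $\Omega$, with inverse $S(x)=P(x^{-1/2})w^{[x]}=-\nabla_x\psi(x^{-1})$.*
4. *Let $g$ be the NT scaling of $(x,s)$, so that $v=gx=g^{-1}s$. Then $x=\Psi_w(s)$ if and only if $v^2=w^g$.*

*Proof* Part 1 holds for inversion in each $\mathcal J_{u_k}$ and is preserved by summation. Part 2 follows from Lemma 2.1 and $\Psi_w(\mathbf e)=w$.

If $z$ is diagonal in the frame of $w$, then $\Psi_w(z)=w\circ z^{-1}$. With $g=P(x^{-1/2})$, part 2 now gives $\Psi_w(gw^g)=g^{-1}\mathbf e=x$ and $P(x^{-1})\Psi_w(x^{-1})=gw^g$. Since $\psi$ is strictly concave, $\Psi$ is injective. This proves part 3.

Finally, $x=\Psi_w(s)$ is equivalent to $v=\Psi_{w^g}(v)$. This is the stationarity condition for the strictly convex function $\frac12\|v\|_F^2-\psi_{w^g}(v)$, and $(w^g)^{1/2}$ satisfies it. ∎

A **weighted center** is a pair $x,s\in\Omega$ with

$$s=Mx+q,\qquad x=\Psi_w(s).$$

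This is the Jordan-algebraic form of the notion in [6], and it corresponds to the triangular scalings in [14]. By part 4 it implies $v\sim\bar v$. We measure accuracy by

$$\rho(x)=\big\|P(x^{1/2})(Mx+q)-w^{[x]}\big\|_F .$$

Put $H(s)=s-M\Psi(s)-q$. For $a\in\Omega$, the **weighted path with anchor $a$** consists of the solutions of $H(s)=ta$, $t>0$. The substitution

$$(x,s,M,q,a,w)\mapsto(gx,\ g^{-1}s,\ g^{-1}Mg^{-1},\ g^{-1}q,\ g^{-1}a,\ w^g)$$

preserves (1.1), centers and paths. To *work at $x=\mathbf e$* means to apply it with $g=P(x^{-1/2})$.

**Lemma 3.2** *For $a\in\Omega$ and $\operatorname{Re}t>0$, the equation $H(s)=ta$ has a unique solution in $\Omega+i\mathcal J$. It is holomorphic in $t$ and real for real $t$. If $s,s'\in\Omega$ and $H(s),H(s')\in\Omega$, then $H'(s)$ is invertible and*

$$d(s,s')\le d(H(s),H(s')). \tag{3.1}$$

*Proof* Let $t$ range over a bounded open set on which $\operatorname{Re}t>2\alpha>0$. By Lemma 2.2, $\Psi$ is holomorphic and bounded on $\{\operatorname{Re}s\succ\alpha a\}$, with real part in $\mathcal K$. For large $N$, the map $s\mapsto ta+q+M\Psi(s)$ therefore sends $\{\operatorname{Re}s\succ\alpha a,\ \|s\|_F<N\}$ into a compact subset of itself.

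By (F1) this map has a unique fixed point. The fixed point is a bounded limit of holomorphic functions of $t$, so it is holomorphic. Iterating from a real point shows that it is real for real $t$. Every solution in $\Omega+i\mathcal J$ lies in such a domain, which gives uniqueness.

The operator $A=-M\Psi'(s)$ preserves $\mathcal K$, and $As=M\Psi(s)\prec s$ by homogeneity. Hence $A$ is a strict contraction for $\|\cdot\|_s$, and $H'(s)=I+A$ is invertible.

Suppose that $\lambda=e^{d(s,s')}$ exceeds $\mu=e^{d(H(s),H(s'))}$. Then

$$s'\preceq\mu H(s)+q+\lambda M\Psi(s)\prec\lambda s,$$

and likewise $s\prec\lambda s'$. This contradicts the definition of $\lambda$. ∎

**The power-series direction.** Suppose $a=H(s)\in\Omega$. Let $\sum_i\zeta^is_i$, with $s_0=s$, be the solution of $H=(1-\zeta)a$ for $|\zeta|<1$. Its coefficients satisfy

$$H'(s)s_1=-a,\qquad H'(s)s_i=M\,[\zeta^i]\,\Psi\Big(\sum_{j<i}\zeta^js_j\Big)\quad(i\ge2),$$

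where $[\zeta^i]$ extracts a coefficient. The right-hand sides are found by inverting power series in the $\mathcal J_{u_k}$. The *full step of order $p$* is $s^+=\sum_{i\le p}2^{-i}s_i$. It requires $p$ linear systems with a common matrix.

**The geodesic direction.** For the rest of this section let $M$ be self-adjoint. Define

$$f(x)=\tfrac12\langle x,Mx\rangle+\langle q,x\rangle+\psi(x^{-1}),\qquad F(x,\tau)=f(x)+e^{-\tau}\langle a,x\rangle .$$

The substitution above changes these functions by constants. By Lemma 3.1, $\rho(x)$ is the norm of the Riemannian gradient of $f$.

**Lemma 3.3** *Work at $x=\mathbf e$. Let $h=\sum_ih_ic_i$ be a spectral decomposition, and put $\chi(\sigma)=F(\exp(\sigma h),\tau+\sigma\theta)$. Then $\chi''(0)$ equals*

$$Q(h,\theta)=\tfrac12\sum_{i,j}m_{ij}(h_i+h_j)^2+\sum_iq_ih_i^2+\sum_ia_i(h_i-\theta)^2+\sum_k\beta_kQ_k(h), \tag{3.2}$$

*where $m_{ij}=\langle c_i,Mc_j\rangle$, $q_i=\langle q,c_i\rangle$, $a_i=e^{-\tau}\langle a,c_i\rangle$, and*

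$$Q_k(h)=\langle u_k,h^2\rangle-\|P(u_k)h\|_F^2=\tfrac12\sum_{i,j}\langle c_i,P(u_k)c_j\rangle(h_i-h_j)^2 .$$

*All coefficients are nonnegative, so $F$ and $f$ are geodesically convex. If $\|h\|\le1$, $|\theta|\le1$ and $G=\nabla_xF(\mathbf e,\tau)$, then*

$$|\chi'''|\le2r\chi'',\qquad Q(h,\theta)\le6\operatorname{Tr}w+4\sqrt r\,\|G\|_F . \tag{3.3}$$

*These statements also hold with $a=0$.*

*Proof* The first three sums come from the terms $\frac12m_{ij}e^{\sigma(h_i+h_j)}$, $q_ie^{\sigma h_i}$ and $a_ie^{\sigma(h_i-\theta)}$ of $\chi$. Expanding $\log\det_{u_k}(\exp(-\sigma h))$ gives the first expression for $Q_k$. The second follows from $\sum_jP(u_k)c_j=u_k$.

By (F4), $\det_{u_k}(\exp(-\sigma h))$ is a nonnegative combination of exponentials with rates in $[-r,r]$. The second and third derivatives of its logarithm are the variance and the third central moment of a distribution on these rates. The other terms of $\chi$ have rates in $[-2,2]$. This proves the first bound.

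For the second, (3.2) gives $Q\le4\operatorname{Tr}(M\mathbf e+q+e^{-\tau}a)+2\operatorname{Tr}w$, and $M\mathbf e+q+e^{-\tau}a=w+G$. ∎

Let $s(\tau)$ solve $H(s)=e^{-\tau}a$, and put $x(\tau)=\Psi(s(\tau))$. Both curves are 1-Lipschitz for $d$, by (3.1). By Lemma 3.1, $x(\tau)$ is a stationary point of $F(\cdot,\tau)$, hence a minimizer. Let $\Phi(\tau)$ be the minimum value, and define the **gap**

$$\phi(\tau)=e^{-\tau}\langle a,x(\tau)\rangle .$$

Implicit differentiation, working at $x(\tau)=\mathbf e$, gives

$$\Phi'=-\phi,\qquad E:=-\phi'=\min_hQ(h,1). \tag{3.4}$$

The minimizer $h$ is the scaled velocity of $x(\tau)$, so $\|h\|\le1$. It is found from one linear system. The *geodesic step of length $\alpha$* from $s=s(\tau)$, $x=x(\tau)$ is

$$x^+=P(x^{1/2})\exp(\alpha h),\qquad s^+=Mx^++q+e^{-\alpha}H(s). \tag{3.5}$$

Every $s\in\Omega$ with $H(s)\in\Omega$ lies exactly on the path with anchor $e^\tau H(s)$. Thus $h$, $E$ and (3.5) are defined at every such point.

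## 4 Two Interior-Point Algorithms

Neither algorithm needs to know the distance to a solution. The first applies to every $M$ satisfying (1.1).

**Algorithm 1.** Input: $s^0\in\Omega$ and $0<\epsilon<1$.

1. Set $s:=\max\{1,\,2\|M\Psi(s^0)+q\|_{s^0}\}\,s^0$ and $j:=0$.
2. While $\|H(s)\|_s>\epsilon$, take the full step of order $\lceil j+8+\log_2\|s\|_{H(s)}\rceil$ and increase $j$ by one.
3. Return $x=\Psi(s)$.

The second algorithm is for self-adjoint $M$ and begins with a normalization. Replace the starting point $x^0$ by $\lambda x^0$, with $\lambda\le1$ as large as possible subject to $\langle\lambda x^0,\lambda Mx^0+q\rangle\le2\operatorname{Tr}w$. Multiply $M,q,w$ by a common factor so that $\operatorname{Tr}w=1/6$. Then form the **doubled problem** on $\mathcal J\times\mathcal J$, with data

$$(x_1,x_2)\mapsto(Mx_2,Mx_1),\qquad(q,q),\qquad(w,w).$$

Its residual at $(x^0,x^0)$ is at most $1$.

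The algorithm runs in phases. Within a phase all symbols, including $r\ge2$, refer to the doubled problem. Given $\delta\le1$, put $\gamma=\delta/(1000r^2)$. Keep the frame of $w$ and define $w'$ by the eigenvalues

$$\omega_i'=(r+1)\gamma\Big(\Big\lfloor\frac{\omega_i}{(r+1)\gamma}\Big\rfloor+1\Big)+\varepsilon_i\gamma, \tag{4.1}$$

where $\varepsilon_i=1$ in the first factor and $\varepsilon_i=-1$ in the second. The order within each factor is preserved, and $|\omega_i'-\omega_i|\le2r\gamma$. Hence

$$r\gamma\,\mathbf e\preceq w',\qquad\operatorname{Tr}w'\le1,\qquad\|w'^{[x]}-w^{[x]}\|_F\le2r^{3/2}\gamma\quad(x\in\Omega). \tag{4.2}$$

Within a phase, $\Psi,S,H,f,F$ are formed with $w'$, while $\rho$ refers to $w$.

**Algorithm 2.** Input: $x^0\in\Omega$ and $0<\epsilon<1$. Normalize, and set $x:=(x^0,x^0)$ and $\delta:=1$.

1. Let $z$ be the geodesic midpoint of the two components of $x$. If $\rho(z)\le\epsilon/6$ in the undoubled problem, return $z$.
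2. Form $\gamma$ and $w'$. Set $s:=P(x^{-1/2})(w'^{[x]}+3\delta\mathbf e)$, $a:=H(s)$ and $\tau:=0$.
3. While $\langle H(s),\Psi(s)\rangle>\delta/20$:
   - **Predictor.** Compute $h$ and $E$ at $s$, and put $\alpha=\min\{\tau,\frac1{2r}\log(\gamma^{16}/E)\}$, with $\alpha=\tau$ if $E=0$. If $\alpha\ge1$, take the step (3.5) and add $\alpha$ to $\tau$. Otherwise take the full step of order $\lceil3+5\log_2(1/\gamma)\rceil$ and add $\log2$ to $\tau$.
   - **Corrector.** Take full Newton steps for $H(s)=e^{-\tau}a$ until
   $$\|H(s)-e^{-\tau}a\|_{e^{-\tau}a}\le\tfrac12\gamma^5e^{-\tau}. \tag{4.3}$$
4. Set $x:=\Psi(s)$ and $\delta:=\delta/10$, and go to step 1.

## 5 Analysis of the Algorithms

### 5.1 Feasibility of the Full Step

If $H(s)\in\mathcal K$, then $M\Psi(s)\preceq s$. Since $\Psi$ reverses order and is homogeneous, it follows that

$$\|s'-s\|_s\le\theta\le\tfrac12\quad\Longrightarrow\quad\|H(s')-H(s)\|_s\le3\theta . \tag{5.1}$$

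**Lemma 5.1** *Let $a=H(s)\in\Omega$, $H(s')=a/2$ and $p\ge3$. The full step of order $p$ satisfies*

$$s^+\in\Omega,\qquad d(s^+,s')\le2^{3-p},\qquad\|H(s^+)-a/2\|_{a/2}\le48\cdot2^{-p}\|s\|_a .$$

*Proof* For $y\in\mathcal K$, the function $\sum_i\langle y,s_i\rangle\zeta^i$ has nonnegative real part on the unit disc, by Lemma 3.2. By (F2) and self-duality, $\|s_i\|_s\le2$. Hence $\|s^+-s'\|_s\le2^{1-p}$.

By (3.1) we have $d(s,s')\le\log2$, so $\|s^+-s'\|_{s'}\le2^{2-p}\le1/2$. This gives the first two claims. The third follows from (5.1) and $\|s'\|_{a/2}\le4\|s\|_a$. ∎

### 5.2 Effect of Rounding the Target

From here to the end of Sect. 5.5, $M$ is self-adjoint.

**Lemma 5.2** *Work at a point $x(\tau)=\mathbf e$ of a weighted path. Let $h$ have eigenvalues in $\{-1,0,1\}$, let $\theta\in\{0,1\}$, and let $n_k$ be an integer nearest to $\langle u_k,h\rangle$. Then*

$$\Big|\theta\phi-\sum_k\beta_kn_k\Big|\le2Q(h,\theta).$$

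*Proof* On the path, $w=M\mathbf e+q+e^{-\tau}a$. Pairing with $h$ gives

$$\langle w,h\rangle-\theta\phi=\tfrac12\sum_{i,j}m_{ij}(h_i+h_j)+\sum_iq_ih_i+\sum_ia_i(h_i-\theta).$$

Since $|z|\le z^2$ for integers $z$, the absolute value of this expression is at most the first three sums in (3.2).

For an idempotent $c$, the eigenvalues $\lambda_l$ of $P(u_k)c$ lie in $[0,1]$ and sum to $\langle u_k,c\rangle$. Therefore

$$\operatorname{dist}(\langle u_k,c\rangle,\mathbb Z)\le2\sum_l\lambda_l(1-\lambda_l)=2Q_k(c).$$

Write $h=c_+-c_-$ with orthogonal idempotents $c_\pm$. Termwise comparison gives $Q_k(c_+)+Q_k(c_-)\le Q_k(h)$. Thus $|\langle u_k,h\rangle-n_k|\le2Q_k(h)$. Multiply by $\beta_k$, sum over $k$, and add the first estimate. ∎

The next lemma is the main estimate. Put $C=2(r+1)^2$.

**Lemma 5.3** *The following hold along the path with any anchor.*

1. *If all eigenvalues of the weight lie in $\gamma\mathbb Z$, then $\operatorname{dist}(\phi,\gamma\mathbb Z)\le CE$.*
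2. *For the doubled problem with weight (4.1), $Q(h,0)\ge\gamma\|h\|_F^2/(2r^3)$ for all $h$.*

*Proof* For part 1, let $h$ attain the minimum in (3.4). Some open interval $(\xi,\xi')\subseteq(0,1)$ of length at least $1/(r+1)$ contains none of the $|h_i|$. Put $h_i'=\operatorname{sign}h_i$ if $|h_i|\ge\xi'$, and $h_i'=0$ otherwise.

On the set $\{0,\pm1,\pm h_i\}$ this rounding is odd, fixes $1$, and is $(r+1)$-Lipschitz. By (3.2), $Q(h',1)\le(r+1)^2E$. All $\beta_k$ lie in $\gamma\mathbb Z$, so Lemma 5.2 proves part 1.

For part 2, let $h\ne0$. Each $c_i$ lies in one of the two factors. Put $z_i=\varepsilon_ih_i$, with the sign of that factor. The coefficient $m_{ij}$ vanishes within a factor, and $\langle c_i,P(u_k)c_j\rangle$ vanishes across factors. Hence $Q(h,0)$ is a nonnegative combination of the terms $(z_i-z_j)^2$ and $z_i^2$.

Replacing $h$ by $-h$ if necessary, assume $\max_iz_i=\|h\|$. Choose an open subinterval of $(0,\|h\|)$ of length at least $\|h\|/r$ that contains no $z_i$. Put $h_i'=\varepsilon_i$ if $z_i$ lies above this interval, and $h_i'=0$ otherwise. Then

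$$Q(h',0)\le r^2Q(h,0)/\|h\|^2 .$$

Let $m$ be the number of nonzero $h_i'$, so $1\le m\le r$. Modulo $(r+1)\gamma$, all $\beta_k$ vanish except those belonging to the identities of the two factors, which are $\gamma$ and $-\gamma$. For $h'$ we therefore have

$$\sum_k\beta_kn_k\equiv m\gamma\pmod{(r+1)\gamma}.$$

This sum is a nonzero multiple of $\gamma$, so Lemma 5.2 gives $2Q(h',0)\ge\gamma$. The claim follows from $\|h\|_F^2\le r\|h\|^2$. ∎

### 5.3 Effect on the Proximity Measure

Consider a phase that starts at a point $x$ with $\rho(x)\le\delta\le1$.

**Lemma 5.4** *The anchor in step 2 lies in $\Omega$, and*

$$a\succeq\gamma s(0),\qquad\phi(0)\le8000r^3\gamma,\qquad d(x,x(0))\le\log(1+3000r).$$

*Proof* Work at $x=\mathbf e$ and put $b=M\mathbf e+q$. By (4.2), $\|b-w'\|\le2\delta$. So $s=w'+3\delta\mathbf e$ satisfies $\delta\mathbf e\preceq s-b\preceq5\delta\mathbf e$.

The point $y=\Psi(s)=w'\circ s^{-1}$ lies between $(1+3000r)^{-1}\mathbf e$ and $\mathbf e$. Thus

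$$a=(s-b)+M(\mathbf e-y)\succeq\delta\mathbf e\succeq\gamma s .$$

In particular $s(0)=s$ and $x(0)=y$. Since $My\preceq b\preceq s$,

$$\phi(0)=\langle s-b,y\rangle+\langle\mathbf e-y,My\rangle\le5r\delta+\langle\mathbf e-y,s\rangle=8r\delta=8000r^3\gamma.\qquad∎$$

Suppose an iterate $(s,\tau)$ satisfies (4.3). It lies exactly on the path with anchor $\tilde a=e^\tau H(s)$, whose quantities we mark with a tilde. Put $\eta=\gamma^5e^{-\tau}$, so that $d(\tilde a,a)\le\eta$. By (3.1), for all $\sigma$,

$$d(\tilde s(\sigma),s(\sigma))\le\eta,\qquad e^{-2\eta}\phi(\sigma)\le\tilde\phi(\sigma)\le e^{2\eta}\phi(\sigma). \tag{5.2}$$

**Lemma 5.5** *If (4.3) holds before a predictor, the corrector is well defined and restores (4.3) in $O(\log(\tau^++\log(1/\gamma)))$ steps, where $\tau^+$ is the new parameter.*

*Proof* We first show that the predicted point satisfies $d(s^+,\tilde s(\tau^+))\le\gamma^5$. For the power-series step this is Lemma 5.1.

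For the geodesic step, let $\Gamma(\sigma)$ be the norm of the Riemannian $x$-gradient of $\tilde F$ at $(P(x^{1/2})\exp(\sigma h),\tau+\sigma)$. Then $\Gamma(0)=0$. By (3.3), the second derivative of $\tilde F$ along this geodesic is at most $\tilde Ee^{2r\sigma}$.

As long as $\Gamma\le1$, (3.3) also bounds the Riemannian Hessian by $9r$ on unit vectors. The Cauchy-Schwarz inequality for this positive semidefinite form shows that $\Gamma$ grows at rate at most $(9r\tilde E)^{1/2}e^{r\sigma}$. By the choice of $\alpha$, the condition $\Gamma\le1$ persists on $[0,\alpha]$, and

$$\Gamma(\alpha)\le3\tilde E^{1/2}e^{r\alpha}\le3\gamma^8 .$$

Let $D$ be the Riemannian distance from $\tilde x(\tau^+)$ to $x^+$. Integrate along the geodesic between them, using Lemma 5.3(2) and (3.3):

$$\Gamma(\alpha)\ge\frac\gamma{2r^3}\int_0^De^{-2r\sigma}d\sigma\ge\frac\gamma{4r^3}\min\Big\{D,\frac1{2r}\Big\}.$$

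Since $12r^3\gamma^7\le\gamma^5<1/(2r)$, we obtain $D\le\gamma^5$. By (3.5) and (1.1), $d(s^+,\tilde s(\tau^+))\le D\le\gamma^5$.

Put $s^*=s(\tau^+)$. In both cases (5.2) gives $\|s^+-s^*\|_{s^*}\le4\gamma^5$. We now verify (F5) in this norm.

On the ball of radius $1/2$ about $s^*$, Lemma 3.1(1) gives $\|H''[h,h]\|_{s^*}\le16\|h\|_{s^*}^2$. By polarization, $H'$ is $32$-Lipschitz there.

Work at $x(\tau^+)=\mathbf e$, so that $s^*=w'$, and put $B=-S'(\mathbf e)$. The operator $B$ is self-adjoint, and the calculation in Lemma 3.3 gives

$$0\le\langle h,Bh\rangle=\langle w',h^2\rangle+\sum_k\beta_kQ_k(h)\le2\|h\|_F^2 .$$

Differentiating $H(S(x))=e^{-\tau^+}a-\nabla_xF(x,\tau^+)$ gives $H'(s^*)^{-1}=B(\nabla_x^2F)^{-1}$. By Lemma 5.3(2), its operator norm for $\|\cdot\|_F$ is at most $4r^3/\gamma$. Since $r\gamma\mathbf e\preceq s^*\preceq\mathbf e$, its operator norm for $\|\cdot\|_{s^*}$ is at most $4r^3/\gamma^2\le\gamma^{-4}/32$.

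As $4\gamma^5\le\gamma^4/2$, (F5) applies, and the error after $j$ Newton steps is at most $2^{-2^j}$. Lemma 5.4 and (3.1) give $s^*\preceq e^{\tau^+}a/\gamma$. By (5.1), the left side of (4.3) is then at most $3\cdot2^{-2^j}e^{2\tau^+}/\gamma$, which proves the count. ∎

### 5.4 Effect on the Gap

**Lemma 5.6** *For $T\ge2$, at most $O(r^6\log(T/\gamma))$ predictors of a phase start at a parameter $\tau<T$.*

*Proof* The gap is positive and nonincreasing. By Lemma 5.4, $[0,T]$ splits into $O(r^3)$ intervals, on each of which $|\phi-m\gamma|\le\gamma/2$ for a fixed integer $m$. Let $[\tau_0,\tau_1]$ be one of them, and put $\xi=\phi-m\gamma$.

By Lemma 5.3(1), $\xi'\le-|\xi|/C$. So both $\xi e^{\tau/C}$ and $\xi e^{-\tau/C}$ are nonincreasing, and

$$-\tfrac\gamma2e^{-(\tau_1-\tau)/C}\le\xi(\tau)\le\tfrac\gamma2e^{-(\tau-\tau_0)/C}.$$

Consider a predictor starting at $\tau$ with $D=\min\{\tau-\tau_0,\tau_1-\tau\}\ge1$. The last display gives $\phi(\tau)-\phi(\tau+1)\le2\gamma e^{-D/C}$. Using (5.2), Lemma 5.4 and $D\le\tau$, we get

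$$\tilde\phi(\tau)-\tilde\phi(\tau+1)\le2\gamma e^{-D/C}+5\eta\phi(0)\le3\gamma e^{-D/C}.$$

As a function of $t=e^{-\tau}$, the quantity $\langle\tilde a,\tilde x\rangle$ satisfies the hypotheses of (F3). This follows from Lemmas 2.2 and 3.2 and from $\tilde x\preceq\Psi(t\tilde a)$ for real $t$. Hence

$$\tilde E=\int\frac{2t^2\lambda^2}{(t^2+\lambda^2)^2}\,d\nu(\lambda),$$

which implies $\tilde E(\tau+\sigma)\ge e^{-2\sigma}\tilde E(\tau)$ for $\sigma\ge0$. Integrating over $0\le\sigma\le1$ gives

$$\tilde E(\tau)\le3\big(\tilde\phi(\tau)-\tilde\phi(\tau+1)\big)\le e^{-D/C}.$$

This is the value of $E$ computed by the algorithm. If $D\ge D^*:=32rC\log(1/\gamma)$, the predictor is therefore geodesic and has length at least $D/(4rC)$.

In the first half of the interval, each such step multiplies $\tau-\tau_0$ by at least $1+1/(4rC)$. In the second half, it either leaves the interval or multiplies $\tau_1-\tau$ by at most $1-1/(4rC)$. There are thus $O(rC\log T)$ such steps.

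Every predictor advances $\tau$ by at least $\log2$, so only $O(D^*)$ predictors have $D<D^*$. Summing over the intervals proves the lemma. ∎

### 5.5 Updating the Target

**Lemma 5.7** *Suppose a phase starts at $x$ with $\rho(x)\le\delta\le1$, and some $\hat x$ has $\rho(\hat x)\le\gamma$ and $d(x,\hat x)\le D$. Put $T=2(D+10^4r^3)$. Then all predictors of the phase start at $\tau<T$, the phase ends with $\tau\le2T$, and its output $x^+$ satisfies*

$$\rho(x^+)\le\delta/10,\qquad d(x^+,\hat x)\le5D+O(r^3).$$

*Proof* By Lemma 5.4, $T/2$ is at least $d(x(0),\hat x)$ and at least $\phi(0)/\gamma$. The first inequality gives

$$\Phi(T/2)\le F(\hat x,T/2)\le f(\hat x)+\phi(0).$$

By (4.2), the Riemannian gradient of $f$ at $\hat x$ has norm at most $3r^{3/2}\gamma$. Also $d(x(T),\hat x)\le3T/2$. Geodesic convexity gives

$$\Phi(T)\ge f(x(T))\ge f(\hat x)-\tfrac92r^2\gamma T .$$

Since $\frac T2\phi(T)\le\Phi(T/2)-\Phi(T)$, we obtain $\phi(T)\le10r^2\gamma=\delta/100$. By (5.2), the loop stops at any $\tau\ge T$. A predictor increases $\tau$ by at most $\max\{\tau,\log2\}$, so the final parameter is at most $2T$. Consequently $d(x^+,\hat x)\le T/2+2T+1$.

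Finally, $P((x^+)^{1/2})s=w'^{[x^+]}$ by Lemma 3.1(3). The element $P((x^+)^{1/2})H(s)$ lies in $\mathcal K$ and has trace at most $\delta/20$. Together with (4.2), this gives $\rho(x^+)\le\delta/20+2r^{3/2}\gamma\le\delta/10$. ∎

### 5.6 Complexity Bounds

All symbols now refer to the original problem.

**Theorem 5.1** *Assume (1.1), and suppose a weighted center $(x^*,s^*)$ exists. Put $R=d(s^0,s^*)$ and $N=1+R+\log(1/\epsilon)$. Algorithm 1 stops after $O(N)$ iterations, each solving $O(N)$ linear systems with a common matrix. The constants are absolute, and the output satisfies*

$$(1-\epsilon)\,w^{[x]}\preceq P(x^{1/2})(Mx+q)\preceq w^{[x]}.$$

*If $q\in\Omega$, a unique center exists, and $s^0=q$ gives $R\le\log\big(1+\|M\mathbf e\|\,\|w\|/\lambda_{\min}(q)^2\big)$.*

*Proof* Let $a_j$ be the value of $H(s)$ after $j$ iterations. We have $M\Psi(s^0)+q\preceq e^Rs^*\preceq e^{2R}s^0$, so the factor in step 1 is at most $2e^{2R}$. After that step, $s/2\preceq a_0\preceq s$. Hence $d(a_0,s^*)\le3R+1$.

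By Lemma 5.1 and induction, $a_j\in\Omega$ and $d(a_{j+1},a_j/2)\le2^{-j-1}$. With $\kappa=e^{3R+2}$ and $t=2^{-j}$, it follows that

$$t\kappa^{-1}s^*\preceq a_j\preceq t\kappa s^*.$$

Let $s$ be the $j$th iterate, and let $\mu$ be the largest number with $s\succeq\mu s^*$. Suppose $\mu<1$. The equation $s=a_j+q+M\Psi(s)$ gives $s\preceq(t\kappa+1/\mu)s^*$. Substituting this bound into the same equation gives

$$\mu\ge\frac t\kappa+\frac\mu{1+t\kappa\mu}.$$

Thus $t/\kappa\le t\kappa\mu^2$. So $\mu\ge1/\kappa$ in all cases, and $\kappa^{-1}s^*\preceq s\preceq2\kappa s^*$. Therefore

$$\|a_j\|_s\le\kappa^22^{-j},\qquad\|s\|_{a_j}\le\kappa^22^{j+1}.$$

These inequalities bound the number of iterations and their orders. At termination $(1-\epsilon)s\preceq Mx+q\preceq s$, and $P(x^{1/2})s=w^{[x]}$.

If $q\in\Omega$, apply Lemma 3.2 with zero in place of $q$ and with $ta=q$. This gives existence and uniqueness. The bound on $R$ follows from $q\preceq s^*\preceq q+M\Psi(q)$ and $\Psi(q)\preceq w/\lambda_{\min}(q)$. ∎

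**Theorem 5.2** *There is an absolute constant $c$ with the following property. Assume (1.1), let $M$ be self-adjoint, and put $\ell=\log(2r(2+R)/\epsilon)$. Suppose some $\hat x\in\Omega$ satisfies*

$$d(x^0,\hat x)\le R,\qquad\rho(\hat x)\le e^{-c\ell}\operatorname{Tr}w.$$

*This holds in particular if there is a weighted center within distance $R$. Then Algorithm 2 returns $z$ with $\rho(z)\le\epsilon\operatorname{Tr}w$ after solving $O(r^6\ell^3)$ linear systems of order $2n$.*

*Proof* We have $e^{-R}x^0\preceq\hat x$ and $\langle\hat x,M\hat x+q\rangle\le\operatorname{Tr}w+\sqrt r\rho(\hat x)\le2\operatorname{Tr}w$. So the normalization uses $\lambda\ge e^{-R}$ and leaves $x^0$ within distance $2R$ of $\hat x$. Assume from now on that $\operatorname{Tr}w=1/6$, and put $\epsilon'=\epsilon/6$.

Let $j^*=\lceil c_0\ell\rceil$, with an absolute constant $c_0$ fixed below. If $c$ is large compared with $c_0$, then $(\hat x,\hat x)$ satisfies the hypothesis of Lemma 5.7 in each of the first $j^*$ phases. After $j\le j^*$ phases, the iterate $(x_1,x_2)$ has residual at most $\delta=10^{-j}$. Its distance from $(\hat x,\hat x)$ is at most $D=5^j\,O(R+r^3)$.

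The potential $f_2$ of the doubled problem, with unrounded weights, is geodesically convex and invariant under exchanging the components. Also $f_2(z,z)=2f(z)$. For the midpoint $z$ of $x_1$ and $x_2$ we therefore have

$$2f(z)\le f_2(x_1,x_2)\le2f(\hat x)+\delta\sqrt{2r}\,D,\qquad d(z,\hat x)\le2D .$$

Suppose $\rho(z)>\epsilon'$. Move from $z$ along the unit-speed geodesic of steepest descent for length $\epsilon'/(10r)$, reaching $z'$. By (3.3), the second derivative of $f$ on this segment is at most $10\sqrt r\rho(z)/\epsilon'$. Hence

$$f(z')\le f(z)-\frac{\epsilon'^2}{20r}.$$

On the other hand, convexity and $\rho(\hat x)\le\delta$ give $f(z')\ge f(\hat x)-\delta\sqrt r(2D+1)$. Combining the three estimates,

$$\frac{\epsilon'^2}{20r}\le\delta\sqrt r\,(3D+1)=2^{-j}\,O\big(\sqrt r\,(R+r^3)\big).$$

For large enough $c_0$ this fails at $j=j^*$. So there are $O(\ell)$ phases.

In each phase, $\log T$ and $\log(1/\gamma)$ are $O(\ell)$. Lemmas 5.6 and 5.7 give $O(r^6\ell)$ predictors per phase. By Lemma 5.5 and the choice of the order, each predictor together with its corrector uses $O(\ell)$ linear systems. ∎

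In the next result, an *operation* is a real arithmetic operation, a comparison, or an evaluation of a square root, exponential or logarithm of a scalar or an element of $\mathcal J$. The integer parts in (4.1) can be found by bisection. The work per linear system is then polynomial in $n$ and $\ell$.

**Corollary 5.1** *Assume (1.1), let $M$ be self-adjoint, and let $\operatorname{Tr}w=1$. Suppose that the multiplication table and inner product of $\mathcal J$, the data $M,q$, and the ordered frame $(\bar c_i)$ are rational in some basis, with total bit size $L$.*

1. *If $\inf\rho=0$, a point with $\rho\le\epsilon$ can be computed in a number of operations polynomial in $n$, $\log L$ and $\log(1/\epsilon)$. The bound does not depend on the real numbers $\omega_1\ge\dots\ge\omega_r>0$.*
2. *If the $\omega_i$ are rational with common denominator $N$, one can decide whether $\inf\rho=0$ in a number of operations polynomial in $n$, $\log L$ and $\log N$.*

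*Proof* We use the following bound from [16]. A nonempty subset of $\mathbb R^m$ defined by $k$ polynomial equations and weak inequalities of bounded degree, with integer coefficients of at most $b$ bits, contains a point of norm at most $2^{b(2k)^{O(m)}}$.

Fix a positive integer $p$. Round the $\omega_i$ upward to $O(p+\log r)$ bits, changing $w$ by at most $2^{-p-2}$ in norm. The set on which the rounded residual is at most $2^{-p-1}$ is nonempty, and $\rho\le2^{-p}$ on it.

By Lemma 3.1(2), this set is described by polynomials of bounded degree once we add variables $y_0,y,y',z_k$ satisfying

$$y=y_0^2,\qquad y\circ y'=\mathbf e,\qquad x=y'^2,\qquad z_k=P(u_k)z_k,\qquad z_k\circ P(u_k)y^2=u_k .$$

Indeed, these equations force $y=x^{-1/2}$ and $w^{[x]}=\sum_k\beta_kP(y)z_k$. The quoted bound controls both $x$ and $x^{-1}$. So there is $\hat x$ with $\rho(\hat x)\le2^{-p}$ and

$$\log\big(2+d(\mathbf e,\hat x)\big)\le n^{O(1)}+O(\log L+\log p).$$

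Some $p=n^{O(1)}+O(\log L+\log(1/\epsilon))$ therefore satisfies the hypothesis of Theorem 5.2 with $x^0=\mathbf e$. This proves part 1.

For part 2, suppose $\rho(x)<1/(N\sqrt r)$ for some $x$, and consider any weighted path. Convexity and the Lipschitz property of the path give $\Phi(\tau)\ge f(x)-\sqrt r\rho(x)(\tau+\mathrm{const})$ for $\tau\ge0$. Hence $\lim_{\tau\to\infty}\phi(\tau)<1/N$.

Since $\liminf E=0$, Lemma 5.3(1) places this limit in $N^{-1}\mathbb Z$, so it is zero. As $\rho(x(\tau))\le\phi(\tau)$, we get $\inf\rho=0$. Thus $\inf\rho=0$ exactly when Algorithm 2, run with $\epsilon=1/(2rN)$, stops within the bound of part 1. ∎

## 6 Examples

**Scaling a positive map.** Let $T:\mathcal J_1\to\mathcal J_2$ be a nonzero linear map with $T\mathcal K_1\subseteq\mathcal K_2$. Put $q=0$ and $M(x_1,x_2)=(T^*x_2,Tx_1)$. For interior $x_1,x_2$ we have

$$\langle(x_1,-x_2),M(x_1,-x_2)\rangle=-2\langle x_2,Tx_1\rangle<0,$$

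and no block contributes positively. So $M$ is not of Cartesian class $P_*(\kappa)$ for any $\kappa$.

Theorem 5.2 nevertheless applies. The scaled map $T'=P(x_2^{1/2})TP(x_1^{1/2})$ has marginals $(T'^*\mathbf e,T'\mathbf e)$ within $\rho(x)$ of an element with the spectrum of $w$. No representation $T(X)=\sum_iA_iXA_i^{\mathsf T}$ is needed. For example, Choi's map [5]

$$T(X)=2\operatorname{Diag}(X_{11}+X_{33},\,X_{22}+X_{11},\,X_{33}+X_{22})-X$$

is positive and has no such representation.

**A matrix equation.** For $w=I$ and $Q\succ0$, the equation $S=Q+\sum_iA_iS^{-1}A_i^{\mathsf T}$ defines a weighted center. Its map $M$ is in general not self-adjoint. Put $\kappa=1+\|\sum_iA_iA_i^{\mathsf T}\|/\lambda_{\min}(Q)^2$. Theorem 5.1 gives relative residual $\epsilon$ after $O(1+\log(\kappa/\epsilon))$ iterations, for matrices of every order.

## 7 Conclusion

For cone-preserving data, a weighted center that exists can be approximated in residual from any interior point, with a number of full steps that depends only on the distance and the accuracy. For self-adjoint maps, rounding the target makes the dependence on the distance polylogarithmic, at a cost polynomial in the rank.

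The results leave several questions open. We do not know whether the polylogarithmic dependence persists without self-adjointness, and we have not optimized the exponent of $r$. The frame of the target is part of the input, so choosing a suitable frame when only a spectrum is prescribed and $q\notin\Omega$ is a separate problem. Bit complexity is also not addressed.
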